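# Tight Space Bounds for Relaxed Logistic Regression in Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The logistic loss of a data stream cannot be approximated within any factor in sublinear space. Schwiegelshohn and Sohler avoided this obstacle by letting every point move by a $\gamma$-fraction of the extent of its class. They gave $(1+\epsilon)$-approximate sketches of size $\tilde O(\epsilon^{-3}\gamma^{-d})$. We determine the space complexity of their problem in every fixed dimension $d$, up to logarithmic factors. With insertions and deletions it is $\gamma^{-(d+1)/2}$. With insertions only it is $\gamma^{-(d-1)/2}$ for $d\ge3$, and for $d\le 2$ we find the trade-off between $\epsilon$ and $\gamma$. All upper bounds allow $\epsilon=0$ and hold simultaneously for all hyperplanes and all monotone convex losses. The insertion-only summary is a weighted subset of the input, and its guarantee tolerates outliers.

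## 1 Introduction

A standard way to train a classifier on a stream is to keep a small summary from which the loss of every candidate hyperplane can be estimated. For logistic regression, a purely multiplicative estimate reveals whether a hyperplane separates the data, and this takes linear space already in the plane [22, 21]. Schwiegelshohn and Sohler [22] therefore compare the estimate with the loss of a slightly perturbed input. In this paper we find out how much space their relaxation requires.

Let $X=X^+\uplus X^-$ be a labeled set of at most $n$ points of the grid $\{-\Delta,\dots,\Delta\}^d$. A *query* is an affine function $q(x)=\langle w,x\rangle-t$. The *extent* of a set $Y$ is $D(q,Y)=\max_Yq-\min_Yq$. A *loss* is a non-negative, non-decreasing convex function $\ell$, such as the logistic loss $\ln(1+e^y)$, the hinge loss or the exponential loss. For $\gamma$ of either sign, let

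$$L_\gamma(q)=\sum_{x\in X^-}\ell\big(q(x)+\gamma D(q,X^-)\big)+\sum_{x\in X^+}\ell\big(-q(x)+\gamma D(q,X^+)\big).$$

Then $L=L_0$ is the usual objective. Up to a factor 2 in $\gamma$, the function $L_\gamma$ is the relaxed objective of [22], see Lemma 1.

**Problem 1** ($(\epsilon,\gamma)$-sketch). Let $0\le\epsilon\le1/2$ and $0<\gamma\le1/4$. Compute in one pass a summary that returns, for all queries $q$, a value $\hat L(q)$ with

$$(1-\epsilon)L_{-\gamma}(q)\le\hat L(q)\le(1+\epsilon)L_\gamma(q).$$

Throughout, $d$ is a constant. The notation $\tilde O$ hides powers of $\log(n\Delta/\gamma)$ whose exponents depend on $d$. The two main theorems of [22] give space $\tilde O(\epsilon^{-3}\gamma^{-d})$, without and with deletions. Put $\bar\epsilon=\max(\epsilon,\gamma)$ and

$$B=B(\epsilon,\gamma)=\begin{cases}\bar\epsilon^{-1/2}&d=1,\\ \gamma^{-1/2}\,\bar\epsilon^{-3/10}&d=2,\\ \gamma^{-(d-1)/2}&d\ge3.\end{cases}$$

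**Theorem 1.** *In an insertion-only stream one can maintain, in $\tilde O(B)$ bits, a positively weighted subset of $X$ whose weighted loss is an $(\epsilon,\gamma)$-sketch for every loss $\ell$. For any integer $z\ge0$, with $\tilde O(B+z)$ bits, the same holds when $D$ is replaced by*

$$D_z(q,Y)=\min_{|O|\le z}D(q,Y\setminus O).$$

*The output is always correct. The expected update time is polynomial in $1/\gamma$, $z$ and $\log(n\Delta)$.*

**Theorem 2.** *In an insertion/deletion stream one can maintain a linear sketch of $\tilde O(\gamma^{-(d+1)/2})$ bits that, with high probability, returns values $L(q)\le\hat L(q)\le L_\gamma(q)$ for all queries and all losses.*

**Theorem 3.** *Let $\gamma$ be sufficiently small, and let $n$ and $\Delta$ exceed a suitable polynomial in $1/\gamma$. For every $\epsilon\in[0,1/2]$, solving Problem 1 for the logistic loss with probability $2/3$ takes $\Omega(B)$ bits in insertion-only streams and $\Omega(\gamma^{-(d+1)/2})$ bits in insertion/deletion streams.*

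Thus for $d\ge3$ a multiplicative error saves no space, and deletions cost a factor $1/\gamma$, both up to logarithms.

### Related Work

**Summaries for Classification.** Later work on logistic regression mostly restricts the input instead of relaxing the objective. Munteanu, Schwiegelshohn, Sohler and Woodruff [21] introduced a parameter $\mu$ that is infinite for separable data. Coresets and turnstile sketches of size polynomial in $\mu$, $d$ and $1/\epsilon$ are known [21, 16, 20], and a dependence on $\mu$ is necessary [13]. Another option is to regularize the loss, see [3]. We need neither assumption.

In fixed dimension, Li, Lin and Woodruff [15], improving on [4], showed that additive error $\gamma n$ for the hinge loss on bounded points and queries takes space $\tilde\Theta(\gamma^{-2d/(d+3)})$. Problem 1 with $\epsilon=0$ asks for more, since the error must scale with the number of points that incur a loss. For $d\le3$, Theorem 1 achieves this with the same exponent.

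**Extents in Data Streams.** The algorithms of [22] use an extent sketch as a black box. Substituting the streaming kernel of Zarrabi-Zadeh [24] improves their insertion-only bound to $\tilde O(\epsilon^{-3}\gamma^{-(d-1)/2})$. This is the best previous bound we know of for constant $\epsilon$. With deletions, extents are sketched through moments of the point set, a method of Andoni and Nguyen [5] that Chan [11] extended to kernels and outliers. We know of no earlier sketch of the relaxed loss under deletions that beats $\gamma^{-d}$ in general dimension. Further ideas that we borrow are credited where they are used.

## 2 Preliminaries

We write $m=d-1$, $\Lambda=\log_2(2n\Delta/\gamma)$ and $y_+=\max(y,0)$. The letter $C$ denotes sufficiently large constants that depend on $d$. The bound $n$ is known in advance and holds at all times. Only present points are deleted, and the empty set has extent 0.

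The two classes are summarized separately, so from now on $X$ usually denotes one class, with mean $\mu_X$. Let

$$N_X(q)=|\{x\in X:q(x)>0\}|,\qquad R_X(q)=\sum_{x\in X}q(x)_+ ,$$

and define both similarly for weighted sets. We drop subscripts that are clear from the context. We often use

$$R(q)+aN(q)\le R(q+a)\qquad(a\ge0).\tag{1}$$

A query is *normalized* if $\|w\|_\infty=1$.

**Fact 1** (Kernels [1, 10]). *For $0<h\le d$, every finite $Z\subset[-1,1]^d$ has a subset of $O(h^{-m/2})$ points on which the maximum of every normalized query $q$ is at least $\max_Zq-h$. We call it an $h$-kernel.*

In [22], perturbations are measured by $C_X(w,x)=|X|^{-1}\sum_{x'\in X}\langle w,x'-x\rangle^2$. Call $f:X\to\mathbb R^d$ *$\gamma$-bounded* if

$$|\langle w,f(x)-x\rangle|\le\gamma\max_{x'\in X}\sqrt{C_X(w,x')}$$

for all unit vectors $w$ and all $x\in X$. The definition is printed in [22] without the square root. We include the root because it makes both sides scale alike, and because this is the guarantee that extent sketches provide. If all extents are at least 1, our upper bounds also hold for the printed definition.

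**Lemma 1.** *The largest loss of $q$ under $\gamma$-bounded perturbations of the classes lies in $[L_{\gamma/2}(q),L_\gamma(q)]$. The smallest lies in $[L_{-\gamma}(q),L_{-\gamma/2}(q)]$.*

*Proof.* Let $D$ be the extent in direction $w$. We have $\langle w,x-\mu_X\rangle^2\le C_X(w,x)\le D^2$, and hence $D/2\le\max_x\sqrt{C_X(w,x)}\le D$. So no value $q(x)$ moves by more than $\gamma D(q,X)$. If $a,b\in X$ maximize and minimize $q$, then the translations by $\pm\frac\gamma2(a-b)$ are $\gamma$-bounded. They move all values by $\pm\frac\gamma2D(q,X)$. □

## 3 Lower Bounds for Relaxed Classification

In the indexing problem Alice holds $s$ bits and sends one message to Bob, who must output the bit at a position known only to him. Success probability $2/3$ requires $\Omega(s)$ bits. This remains true if Bob knows all bits after his position [18]. Indexing on points in convex position was used for the unrelaxed problem in [22]. In this section all labels are $-1$ and $\ell$ is the logistic loss.

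**Lemma 2.** *An $(\epsilon,\gamma)$-sketch needs $\Omega(\gamma^{-(d-1)/2})$ bits without deletions and $\Omega(\gamma^{-(d+1)/2})$ bits with deletions. This holds even if it answers only one query, with $t=0$.*

*Proof.* Choose $\Omega(\gamma^{-m/2})$ unit vectors $v_i$ with $\langle v_i,e_d\rangle\ge1/2$ and $\langle v_i,v_{i'}\rangle\le1-40\gamma$ for $i\ne i'$. Let $c=-4e_d$ and

$$p_{ij}=c+r_jv_i,\qquad r_j=\tfrac12+20\gamma j,\qquad 1\le j\le1/(40\gamma).$$

Move each point by at most $\gamma$ onto a grid of spacing $\gamma/d$. Rescaling makes this grid integral.

Alice has one bit for each pair $(i,j)$, ordered by $j$ first. She inserts $c$ and the points whose bit is 1. To learn bit $(i,j)$, Bob deletes the points of all layers beyond $j$ and considers $q=\langle v_i,\cdot\rangle$. If the bit is 1, then $\max q\ge q(c)+r_j-\gamma$. Otherwise $\max q\le q(c)+r_j-19\gamma$.

The extent is at most 3, and $q+3\gamma<0$ on all points. For $y<0$ we have $\ln\ell(y)=y+O(1)$. So for large $\lambda$, the value $\lambda^{-1}\ln\hat L(\lambda q)$ is within $4\gamma$ of $\max q$ and reveals the bit. With a single layer no deletions are needed. □

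For $d\le2$ we place many hard instances for additive error along a parabola. The harmonic analysis is in the spirit of [15].

**Lemma 3.** *For $d\le2$, an $(\epsilon,\gamma)$-sketch needs $\Omega(B)$ bits without deletions.*

*Proof.* By Lemma 2 we may assume that $\bar\epsilon$ is below a small constant. Since $\ell(\lambda y)/\lambda\to y_+$ as $\lambda\to\infty$, the sketch also solves Problem 1 for $R$, up to an arbitrarily small additive error. It suffices to find $2^{\Omega(B)}$ inputs that are identified by any correct sketch. For some value of the random bits, two thirds of them then lead to distinct memory states.

Let $d=1$ and $X\subseteq\{1,\dots,T\}$. The sketch gives $R(x-t)$ for $0\le t\le T+1$ up to $O(\bar\epsilon T^2)$. The second difference of this function at an integer $t$ is $\mathbb 1[t\in X]$. Hence $X$ is determined when $T$ is a small multiple of $\bar\epsilon^{-1/2}$.

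Let $d=2$. By the Gilbert–Varshamov bound, there are $2^{\Omega(T^2)}$ subsets $A=-A$ of $\{-T,\dots,T\}^2$ that have equal size and pairwise symmetric differences of size $\Omega(T^2)$. For two of them let $\chi=\mathbb 1_A-\mathbb 1_{A'}$ and

$$E(u,t)=\sum_{a,b}\chi(a,b)\,(ua+b-t)_+\qquad(|u|\le1).$$

As $\chi$ has zero sum and zero first moments, $E$ vanishes for $|t|>2T$. Its Fourier transform in $t$ is $-\hat\chi(u\omega,\omega)/\omega^2$. By Plancherel's theorem, the substitution $\xi=u\omega$, and Parseval's identity on one period of $\hat\chi$,

$$\iint E^2\,dt\,du\ge\frac1{2\pi}\int_\pi^{3\pi}\omega^{-5}\int_{-\pi}^{\pi}|\hat\chi(\xi,\omega)|^2\,d\xi\,d\omega=\Omega(T^2).$$

So $|E(u,t)|=\Omega(\sqrt T)$ for some $|u|\le1$ and $|t|\le2T$.

Let $J=\lceil\sqrt{\bar\epsilon/\gamma}\,\rceil$ and choose $A_1,\dots,A_J$ from the family. For every $(a,b)\in A_j$, insert the point $(a+5Tj,\ b-10ja-25Tj^2)$. At this point the query

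$$q(x)=(10i+u)x_1+x_2-5Tui-25Ti^2-t$$

has the value $ua+b-t+5(i-j)(2a-Tu)-25T(i-j)^2$.

For $|u|\le1$, $|t|\le2T$ and $j\ne i$, this value is at most $-6T$. Moreover $\gamma D(q,X)=O(\gamma TJ^2)=O(\bar\epsilon T)$, which is less than $T$. The sketch therefore gives $\sum_{(a,b)\in A_i}(ua+b-t)_+$ up to $O(\bar\epsilon T^3)$. If $T$ is a small multiple of $\bar\epsilon^{-2/5}$, this determines every $A_i$. Finally, $JT^2=\Omega(B)$. □

Lemmas 2 and 3 prove Theorem 3.

## 4 Streaming Algorithms for Relaxed Classification

We first sketch $R$, without and then with deletions. General losses are handled at the end of the section.

### Insertions

The plan is to show that all vectors $q_+=(q(x)_+)_x$ lie close to a subspace of dimension $\tilde O(B)$. The weights of the points can then be changed orthogonally to this subspace until most of them vanish.

We start with a version for convex functions of the covering by Macbeath regions due to Arya, da Fonseca and Mount [6]. Counting regions through polar volumes follows [7]. A *box* is the image of $[-1,1]^m$ under an invertible affine map, and $\lambda P$ is the box $P$ scaled about its center.

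**Lemma 4.** *Let $m\ge1$ and $0<\theta\le1/4$. Let $P$ be a box, and let $\phi$ be convex on $2P$ and within $H$ of an affine function there. Then $P$ is covered by $O(\theta^{-m})$ boxes $P'$ with the following properties. The center $c$ of $P'$ lies in $P$. The box $2P'$ lies in the translate of $\theta P$ centered at $c$. On $2P'$ we have $\phi\le a'+\theta^2H$, where $a'$ is a supporting affine function of $\phi$ at $c$.*

*Proof.* We may assume $P=[-1,1]^m$, $H=1$ and $|\phi|\le1$. Then $\phi$ is $O(1)$-Lipschitz on $\frac32P$. For $u\in\frac54P$ fix a subgradient $p_u$ and put

$$e_u(v)=\phi(u+v)-\phi(u)-\langle p_u,v\rangle\ge0,\qquad M(u)=\{v:\|v\|_\infty\le\theta,\ e_u(v)+e_u(-v)\le\theta^2\}.$$

The set $M(u)$ is a symmetric convex body. For $u\in P$ and $y\in\frac12M(u)$ we claim

$$\tfrac14M(u)\subseteq M(u+y)\subseteq2M(u).\tag{2}$$

The sum that defines $M(u+y)$ equals $e_u(y+v)+e_u(y-v)-2e_u(y)$. For $v\in\frac12M(u)$ it is at most $2\theta^2$, so $v/2\in M(u+y)$. For $v\in M(u+y)$, add the two inequalities $e_u(\pm v/2)\le\frac12e_u(y\pm v)+\frac12e_u(-y)$. The right sides sum to at most $\theta^2/2+e_u(y)+e_u(-y)\le\theta^2$. This proves (2).

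By John's theorem there are boxes $Q(u)$ centered at 0 with $2Q(u)\subseteq M(u)\subseteq2mQ(u)$. Let $\lambda=1/(18m)$, and take a maximal family of disjoint sets $u_i+\lambda M(u_i)$ with $u_i\in P$. For each $u\in P$, the set $u+\lambda M(u)$ meets one of them. Then (2) gives $M(u)\subseteq8M(u_i)$, so $u\in u_i+9\lambda M(u_i)\subseteq u_i+Q(u_i)$.

The boxes $u_i+Q(u_i)$ thus cover $P$ and have the stated properties. By (2) and disjointness, their number is

$$O\Big(\int_{\frac54P}\frac{du}{\operatorname{vol}M(u)}\Big).$$

To bound the integral, let

$$G(u)=\{p:\langle p,v\rangle\le\phi(u+v)-\phi(u)+\theta^2\text{ whenever }\|v\|_\infty\le\theta\},$$

and let $K=\{v:\|v\|_\infty\le\theta,\ e_u(v)\le\theta^2/2\}$, with polar body $K^\circ$. For $p\in\frac{\theta^2}2K^\circ$ and $\|v\|_\infty\le\theta$, convexity gives $\langle p,v\rangle\le\max(\theta^2/2,e_u(v))$. Thus $G(u)\supseteq p_u+\frac{\theta^2}2K^\circ$.

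From $K\cap-K\subseteq M(u)$ we get $M(u)^\circ\subseteq K^\circ-K^\circ$. John's theorem gives $\operatorname{vol}(K^\circ-K^\circ)=O(\operatorname{vol}K^\circ)$ and $\operatorname{vol}M(u)\cdot\operatorname{vol}M(u)^\circ=\Omega(1)$. Hence

$$1/\operatorname{vol}M(u)=O(\theta^{-2m}\operatorname{vol}G(u)).$$

It remains to show that $\{(u,p):u\in\frac54P,\ p\in G(u)\}$ has volume $O(\theta^m)$. On this set $\|u+p\|=O(1)$. Take two of its points with $u+p=u'+p'$, and let $y=u'-u=p-p'$. Suppose $\|y\|_\infty>2\theta$ and put $v=\theta y/\|y\|_\infty$. By convexity along the segment from $u$ to $u'$,

$$\theta\|y\|_\infty\le\langle p-p',v\rangle\le\phi(u+v)-\phi(u)+\phi(u'-v)-\phi(u')+2\theta^2\le2\theta^2,$$

a contradiction. So $u+p$ determines $u$ up to $2\theta$, and Fubini's theorem finishes the proof. □

The next lemma is the main step. It sets points aside by peeling kernels, as in [2]. It then groups queries that are close both in value and in sign pattern, as is done for zonoids in [17, 23]. Between these two steps, nested applications of Lemma 4 make the error independent of how many points lie on the negative side of the query.

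**Lemma 5.** *Let $Z$ consist of $s\ge2$ points of $[-1,1]^d$. There is a subspace $V\subseteq\mathbb R^Z$ of dimension at most $B\log^{O(1)}(s/\gamma)$, containing the constants, such that every normalized query satisfies*

$$\operatorname{dist}_2(q_+,V)=O(\tau(q)),\qquad\text{where }\tau(q)=\gamma N_Z(q+\gamma)+\epsilon R_Z(q).$$

*Proof.* We put all affine functions into $V$. We may then assume $N(q)\ge1$ and $|t|\le d$.

To *add a representative* $q'$ means to add to $V$ the vectors $p\cdot\mathbb 1[q'>0]$ for all affine $p$. This costs $d+1$ dimensions. The *residual* $q_+-q\cdot\mathbb 1[q'>0]$ is supported on the points where exactly one of $q,q'$ is positive. There it is at most $|q-q'|$.

Let $d=1$ and, by symmetry, $q=x-t$. Both $N$ and $R+\gamma$ are monotone in $t$. Split the range of $t$ into $O(B\log(s/\gamma))$ intervals on which both vary by a factor of at most $1+1/B$, and add a representative for each. Take $q,q'$ in one interval, and let $N_0$ be the smaller of their counts. Then $|N(q)-N(q')|\le N_0/B$, and (1) gives $|t-t'|N_0\le(R(q)+\gamma)/B$. Since $R\le2N$, the residual has norm at most $(R(q)+\gamma)/B^2\le\epsilon R(q)+3\gamma N(q)$.

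From now on let $d\ge2$. A *scale* is a number $h=2^i\gamma$ with $i\ge0$. Put $r_h=Bh^{m/2}\ge1$.

*Peeling.* For each scale $h\le d$, remove an $h$-kernel of the remaining points $\lceil r_h\rceil$ times. This removes $O(B)$ points per scale, and we add their unit vectors to $V$. It remains to approximate $q_+$ on the set $Z'$ that is left.

If $q\le2\gamma$ on $Z'$, the zero vector has error at most $2\gamma N(q)$. Otherwise $2h<\max_{Z'}q\le4h$ for a scale $h\le d$. Every removed $h$-kernel then contains a point with $q>h$, so

$$N(q)\ge r_h,\qquad R(q)\ge hr_h.\tag{3}$$

*Families of queries.* There are $2d$ choices of a coordinate of $w$ equal to $\pm1$, and we treat each separately. So let $w=(u,1)$ with $u\in P_0=[-1,1]^m$. Identify $q$ with the point $(u,t)$, write $q(x)=f_x(u)-t$, and let $\psi=\max_{x\in Z'}f_x$.

Fix $h$ and a power of two $k$, and consider the queries with

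$$2h<\psi(u)-t\le4h,\qquad k/2<N(q+\gamma)\le k.$$

Let $E$ be the set of all $(u,t)$ with $u\in2P_0$ and $t\ge\psi(u)-5h$ that are positive on at most $k$ points of $Z'$. Define the convex function $\phi(u)=\inf\{t:(u,t)\in\operatorname{conv}E\}$. Then $\psi-5h\le\phi\le\psi$. By Carathéodory's theorem,

$$\text{if }t>\phi(u),\text{ then }(u,t)\text{ is positive on at most }(d+1)k\text{ points of }Z'.\tag{4}$$

Our queries satisfy $(u,t-\gamma)\in E$, so $\gamma\le t-\phi(u)<3h$. Fix a scale $g\le2h$ and keep only the queries with $g\le t-\phi(u)<2g$. There are $O(\log^3(s/\gamma))$ choices of $(h,k,g)$, so it suffices to handle one such family.

*Two coverings.* Lemma 4, applied to $\psi$ with $H=16d$, covers $P_0$ by $O(h^{-m/2})$ boxes $P$. Each has an affine function $a$ with $a\le\psi\le a+h$ on $2P$, and thus $-5h\le\phi-a\le h$ on $2P$.

Apply Lemma 4 again, to $\phi$ on $P$, with $H=64h$ and $\theta^2=g/(128h)$. This yields $O((h/g)^{m/2})$ boxes $P'$ on which $a'\le\phi\le a'+g/2$. Altogether there are $O(g^{-m/2})$ pairs $(P,P')$.

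Fix one pair. The queries of our family with $u\in P\cap P'$ lie in the parallelepiped

$$\Pi=\{(u,t):u\in P',\ g\le t-a'(u)\le3g\}.$$

Let $A$ be the set of points of $Z'$ on which at least one of these queries is positive. Each point of $A$ is positive for one of the $2^d$ vertices of $\Pi$. So $|A|=O(k)$ by (4).

Suppose an affine function is at most $h$ on $2P$ and at least $-5h$ somewhere in $P$. Then it varies by at most $12h$ on $P$, and so by $O(\theta h)=O(\sqrt{gh})$ on $P'$. This applies to $a'-a$, and to $f_x-a$ for every $x\in A$. Since

$$q(x)=(f_x-a)(u)-(a'-a)(u)-(t-a'(u)),$$

the value $q(x)$ varies by $O(\sqrt{gh})$ over $\Pi$ for every $x\in A$.

*Representatives.* Let $\rho=\lceil r_g^{1/d}\rceil$. Cut $\Pi$ by $O(\rho)$ hyperplanes into $\rho^d$ copies scaled by $1/\rho$.

Queries have $O(s^d)$ sign patterns on $A$. So, with positive probability, a random sample $A_0\subseteq A$ of size $O(\rho\log s)$ has the following property: any two queries with the same signs on $A_0$ differ in sign on at most $|A|/\rho$ points of $A$. Cut $\Pi$ further by the hyperplanes $t=f_x(u)$ for $x\in A_0$.

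The arrangement has $O(r_g\log^ds)$ faces. For each face that contains one of the queries under consideration, add one of them as a representative. Over all pairs $(P,P')$ this costs $O(B\log^ds)$ dimensions. On $Z'$, each residual has $O(k/\rho)$ nonzero entries, each of size $O(\sqrt{gh}/\rho)$. Its squared norm is therefore $O(k\,gh\,r_g^{-3/d})$.

*Comparison with $\tau$.* By (3),

$$4\tau(q)^2\ge(\gamma k+\epsilon hr_h)^2\ge k\,\gamma r_h(\gamma+\epsilon h).$$

It remains to check that $gh\,r_g^{-3/d}/(\gamma r_h)=O(\gamma+\epsilon h)$.

For $d\ge3$ we have $r_g=(g/\gamma)^{m/2}$. Hence $r_g^{3/d}\ge g/\gamma$ and $r_h\ge h/\gamma$, and the quotient is at most $\gamma$.

For $d=2$, using $g\le2h$, the quotient is

$$O(h^{3/4}B^{-5/2}/\gamma)=O(\gamma^{1/4}(\bar\epsilon h)^{3/4})=O(\gamma+\bar\epsilon h)=O(\gamma+\epsilon h).\qquad\square$$

The algorithm never constructs $V$. It only uses the fact that $V$ exists.

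**Lemma 6.** *Let $Z$ be as in Lemma 5, with $B\Lambda^C\le s\le n$. In expected time $\operatorname{poly}(s/\gamma)$ and space $\tilde O(s)$ one can find $y\in[-\frac12,\frac12]^Z$ with $\sum_xy_x=0$ and $\|y\|_2^2=\Omega(s/\Lambda)$, such that every normalized query satisfies*

$$|\langle y,q_+\rangle|\le2\gamma N_Z(q+2\gamma)+\epsilon R_Z(q+\gamma).$$

*Proof.* Let $\mathcal T$ be a grid of $\operatorname{poly}(s/\gamma)$ normalized queries that approximates every normalized query with $|t|\le d$ up to $\gamma/s$ on the cube. Draw $\xi\in\{-1,1\}^Z$ uniformly. In the hyperplane $\sum_xy_x=0$, consider the linear system

$$\|y\|_\infty\le\tfrac12,\qquad\langle\xi,y\rangle\ge\frac{s}{4C_1\sqrt\Lambda},\qquad|\langle y,q_+\rangle|\le\tau(q)\quad(q\in\mathcal T),$$

where $C_1$ is a large constant.

Every solution has the required properties. The norm bound follows from the Cauchy–Schwarz inequality. Queries with $N(q)=0$ are trivial. For the others with $|t|\le d$, passing to a neighbor in $\mathcal T$ changes the inner product by at most $\gamma/2\le\gamma N(q)$. Decreasing $t$ below $-d$ leaves the inner product unchanged and does not decrease the bound.

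Let $y^0$ be the projection of $\xi$ onto $V^\perp$, divided by $C_1\sqrt\Lambda$. By Lemma 5 and Hoeffding's inequality, with probability at least $3/4$ it satisfies the first and third conditions with a factor 2 to spare. Since $\dim V\le s/8$, Markov's inequality gives the same for the second condition. Moreover $\tau(q)\ge\gamma$ unless $q_+=0$. So with probability at least $1/2$, the solutions contain a ball in the hyperplane around $y^0$, of radius $\varrho=(\gamma/s)^{O(1)}$.

We apply the relaxation method [19]. Start at 0. While some constraint is violated, move by $\varrho$ along its inward unit normal in the hyperplane. Each step reduces the squared distance to $y^0$ by at least $\varrho^2$. Rounding to $O(\Lambda)$ bits within the hyperplane loses at most half of this. If the method has not stopped after $2s/\varrho^2$ steps, draw a new $\xi$. The constraints are enumerated when needed and are not stored. □

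We now give every arriving point the integer weight $W=\lceil Cn\Lambda^3/\gamma\rceil$. Let $\epsilon'=\epsilon/(C\Lambda^4)$ and $\gamma'=\gamma/(C\Lambda^4)$, and let $S=(B+z)\Lambda^{O(1)}$ be a sufficiently large integer. A *largest simplex* of a point set is a simplex of maximum volume, within the affine hull of the set, whose vertices belong to the set. By maximality, all points of the set have barycentric coordinates in $[-1,1]$.

**Algorithm 1: Reduce**

```
input: at most 2S points with positive integer weights ν
while more than S points have positive weight do
    choose the power of two U with the most weights in [U, 2U)
    Z ← the points with these weights
    repeat z+1 times: remove from Z the vertices of a largest simplex of Z
    map Z into [-1,1]^d by its barycentric coordinates in a largest
        simplex, omitting the first coordinate and padding with zeros
    find y by Lemma 6 with parameters ε', γ'
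    ν ← ν ± Uy on Z, with the sign that gives the smaller product of weights
    round the weights down and give the lost weight to one point of Z
```

**Lemma 7.** *In an insertion-only stream one can maintain, in $\tilde O(B+z)$ bits, a weighted subset $\nu$ of $X$ of total weight $|X|$ such that for every query $q$, with $D_z=D_z(q,X)$,*

$$(1-\epsilon)R_X(q-\gamma D_z)\le R_\nu(q)\le(1+\epsilon)R_X(q+\gamma D_z).$$

*Proof.* We first count the rounds of Algorithm 1. There are $O(\Lambda)$ weight classes, so $|Z|=\Omega(S/\Lambda)$ and Lemma 6 applies. Consider the potential $\Phi=\sum_{\nu_x>0}\ln(2\nu_x)$, which lies between 0 and $O(S\Lambda)$. Averaged over the two signs, the update changes it by

$$\tfrac12\sum_{x\in Z}\ln\big(1-U^2y_x^2/\nu_x^2\big)\le-\|y\|_2^2/8=-\Omega(S/\Lambda^2).$$

The updated weights are at least $1/2$, so rounding down does not increase $\Phi$. Returning the lost weight adds $O(\Lambda)$. Hence there are $O(\Lambda^3)$ rounds.

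Next we bound the error of one round. Given any $z$ points of $X$, one of the $z+1$ removed simplices avoids them. The points of $Z$ have barycentric coordinates in $[-1,1]$ with respect to this simplex. Therefore $D(q,Z)\le2dD_z$.

If $q$ is constant on $Z$, the round causes no error. Otherwise, in the new coordinates, $q$ equals $\kappa$ times a normalized query, where $0<\kappa\le D(q,Z)$. Let $\alpha$ and $\beta$ be the weights before and after adding $\pm Uy$, in either order. Both are at least $U/2$ on $Z$. So Lemma 6 and (1) give

$$R_\beta(q)\le R_\alpha(q)+4\gamma'\kappa N_\alpha(q+2\gamma'\kappa)+2\epsilon'R_\alpha(q+\gamma'\kappa)\le(1+2\epsilon')R_\alpha(q+12d\gamma'D_z).$$

Rounding moves weight at most $2S$ within $Z$, which changes $R$ by $O(SD_z)$.

We use merge and reduce [9]. Blocks of $S$ points form the leaves of a binary tree, and Algorithm 1 is applied whenever two siblings are merged. At any time $O(\Lambda)$ blocks are stored. Consider inequalities of the form

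$$R_\beta(q)\le e^a\big(R_\alpha(q+bD_z)+cD_z\big).$$

Under composition, the parameters $a,b,c$ add. Under unions, $c$ adds while $a$ and $b$ take their maxima. Each point passes through $O(\Lambda^4)$ rounds, and there are $O(n\Lambda^3/S)$ rounds in total. After dividing all weights by $W$, the inequality thus holds between $X$ and the stored set $\nu$, in both directions, with $a=\epsilon/2$, $b=\gamma/2$ and $c=\gamma/4$.

It remains to absorb the additive term. If $R_\nu(q)>0$, then $N_X(q)\ge1$, and (1) gives the upper bound. If $R_X(q-\gamma D_z)>0$, then by (1)

$$R_X(q-\gamma D_z)+\gamma D_z/2\le R_X(q-\gamma D_z/2)\le e^{\epsilon/2}\big(R_\nu(q)+\gamma D_z/4\big).$$

Since $e^{\epsilon/2}\le2$, the lower bound follows. □

### Insertions and Deletions

As in [5, 11], we store *moments*, that is, sums of monomials over a point set. The moments up to degree $r$ determine $\sum_xp(q(x))$ for every query $q$ and every polynomial $p$ of degree at most $r$. They occupy $\tilde O(r^{d+1})$ bits, so we can afford degree about $\gamma^{-1/2}$.

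Chebyshev polynomials of this degree resolve distance $\gamma$ at the end of an interval, a fact used for offline geometric problems in [12]. In the interior they resolve only $\sqrt\gamma$. To get around this, we estimate each finer scale on its own sample, as in multilevel Monte Carlo methods [14]. From that sample we first recover and remove the points far above the threshold. This brings the threshold close to the end of the interval.

Let $\eta=\gamma/(8n\Delta)$. For $0\le i\le I$ let $h_i=2^i\gamma$ and $H_i=4^i\gamma$, where $I$ is least with $H_I\ge2$.

**Lemma 8.** *For every $i$ there are polynomials $\pi_i$ and $\sigma_i$ with the following properties.*

1. *$\pi_i$ is positive and has degree $O(\Lambda/\sqrt{H_i})$. It is at most $\eta$ on $[-1,0]$ and at least 1 on $[H_i,\infty)$.*
2. *$\sigma_i$ has degree $O(\Lambda/\sqrt\gamma)$. On $[-1,H_i]$ it is non-decreasing with values in $[0,1]$. Moreover $\sigma_i(0)\le\eta$ and $\sigma_i(h_i)\ge1-\eta$.*

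*Proof.* The Chebyshev polynomial $T_r$ is bounded by 1 in absolute value on $[-1,1]$ and increases on $[1,\infty)$. It satisfies $T_r(1+a)\ge\frac12e^{\Omega(r\sqrt a)}$ for $0\le a\le8$. So we can take $\pi_i(y)=\frac\eta2(1+T_r(1+y)^2)$.

For $\sigma_i$, substitute $y=H_i-(H_i+1)\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. For $y\in[0,h_i]$,

$$|dy/d\theta|=\sqrt{(H_i-y)(1+y)}\le3\sqrt{H_i}.$$

Hence $[0,h_i]$ corresponds to an interval $[\theta_0-\omega,\theta_0+\omega]$ with $\omega\ge h_i/(6\sqrt{H_i})=\sqrt\gamma/6$. Let

$$\kappa=\sum_{\pm}T_r\big(1+\cos(\theta\pm\theta_0)-\cos\omega\big)^2.$$

This is an even trigonometric polynomial, and so a polynomial in $y$ of degree at most $2r$.

Outside the interval we have $\cos(\theta+\theta_0)\le\cos(\theta-\theta_0)\le\cos\omega$, so $\kappa\le2$. On the middle half of the interval, $\kappa\ge\frac14e^{\Omega(r\omega)}$. This middle half corresponds to a range of $y$ of length $\Omega(\omega^2)$. Thus some $r=O(\Lambda/\sqrt\gamma)$ gives $\int_{-1}^{H_i}\kappa\,dy\ge18/\eta$, while the part outside $[0,h_i]$ contributes at most 18. Take $\sigma_i(y)=\int_{-1}^y\kappa\big/\int_{-1}^{H_i}\kappa$. □

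**Lemma 9.** *There is a linear sketch of $\tilde O(\gamma^{-(d+1)/2})$ bits that, with high probability, returns for all queries a value $\hat R(q)$ with*

$$R_X(q)\le\hat R(q)\le R_X\big(q+\gamma D(q,X)\big).$$

*Proof.* Let $K$ be an even integer of size about $C\Lambda$. For $0\le j\le\lceil\log_2n\rceil+5$, let $X_j$ be a $K$-wise independent sample of $X$ at rate $2^{-j}$. In particular $X_0=X$.

For each pair $(i,j)$ we keep $K$ independent tables. A table hashes $X_j$ pairwise independently into $\Theta(K^24^i)$ buckets, and at least $128K^24^i$ of them. Each bucket stores its moments up to degree $K/\sqrt{H_i}$. The space for one pair is

$$\tilde O\big(4^i(4^i\gamma)^{-(d+1)/2}\big)\le\tilde O(\gamma^{-(d+1)/2}),$$

and the seeds take $\tilde O(1)$ bits. Summing the buckets of a table with $i=0$ gives the moments of $X_j$ up to degree $K/\sqrt\gamma$.

*Good events.* With high probability, the following hold for all $i$, $j$ and $q$.

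- **(a)** With $\lambda=2^{-j}N_X(q)$, we have $|N_{X_j}(q)-\lambda|\le2\sqrt{K\lambda}+2K\le\lambda/2+4K$.
- **(b)** If $N_{X_j}(q)\ge5K$, then in some table of $(0,j)$ at least $5K$ buckets contain a point with $q>0$.
- **(c)** Suppose $N_{X_j}(q)\le7K4^i$, and let $x$ be any grid point. Then in more than half of the tables of $(i,j)$, the bucket of $x$ contains no point of $X_j\setminus\{x\}$ with $q>0$.

For (a), a sum of $K$-wise independent indicators with mean $\lambda$ deviates by $A$ or more with probability at most $8((K\lambda+K^2)/A^2)^{K/2}$ [8]. A single table fails in (b) with probability at most $1/2$, and in (c) with probability at most $1/16$. So each instance of (a), (b) or (c) fails with probability $O(2^{-K})$. Halfspaces cut out only $(2\Delta)^{O(1)}$ subsets of the grid, and a union bound applies. The rest of the proof is deterministic.

*Scaling.* Let $p$ be the least even integer above $\log_2n$. As in [5], compute

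$$\Gamma=\Big(\sum_{x\in X}(q(x)-q(\mu_X))^p\Big)^{1/p}.$$

This is between one and two times $\max_x|q(x)-q(\mu_X)|$. If $|q(\mu_X)|\ge\Gamma$, then $q$ does not change sign on $X$, and we return the exact value $|X|\,q(\mu_X)_+$. Otherwise we scale $q$ so that $\Gamma=1/2$. Then $|q|\le1$ on $X$ and $D(q,X)\ge1/4$.

*Counting.* As in [22], we count by testing samples for emptiness. Mark a bucket of $(0,j)$ if the sum of $\pi_0(q(x)+\gamma)$ over its points is at least 1. Every bucket containing a point with $q>0$ is marked. Every marked bucket contains a point with $q+\gamma>0$.

If no bucket of $(0,0)$ is marked, return 0. Otherwise let $j^*$ be least such that no table of $(0,j^*)$ has $5K$ or more marked buckets. By (a), $j^*\le\lceil\log_2n\rceil$. For $k=18K2^{j^*}$ we have

$$N_X(q)\le k\le54K\,N_X(q+\gamma).\tag{5}$$

The first inequality follows from (b) and (a). For $j^*>0$, the second follows from (a) applied to $q+\gamma$ at level $j^*-1$. For $j^*=0$ it follows from $N_X(q+\gamma)\ge1$.

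*Decomposition.* Let $G_i(y)=y\sigma_i(y)$ on $[0,h_i]$, and $G_i(y)=y_+$ elsewhere. On $[-1,\min(1,H_i)]$, the function $G_i$ is within $\eta$ of the polynomial $y\sigma_i(y)$. The difference $F_i=G_i-G_{i+1}$ is left-continuous, vanishes for $y\le0$, and has total variation $O(h_i)$. By (5),

$$\Big|R_X(q)-\sum_{x\in X}G_I(q(x))-\sum_{i<I}\sum_{x\in X}F_i(q(x))\Big|\le\gamma k.$$

The moments of $X$ give the first sum up to $n\eta\le\gamma$. We now estimate the sum of each $F_i$ up to $O(\gamma k)$.

*Sampling.* Let $j\ge0$ be largest with $2^j\le k/(K4^i)$, or let $j=0$ if there is none. Then $k2^{-j}<2K4^i$, so $N_{X_j}(q)\le7K4^i$ by (a). For all $a\ge0$ we also have

$$|2^jN_{X_j}(q-a)-N_X(q-a)|\le4k/2^i.$$

This is trivial for $j=0$. Otherwise (a) bounds the left side by $2\sqrt{K2^jk}+2K2^j$. Since $F_i(y)=\int_{[0,\infty)}\mathbb 1[y>a]\,dF_i(a)$, the value $2^j\sum_{x\in X_j}F_i(q(x))$ is within $O(h_ik/2^i)=O(\gamma k)$ of the sum over $X$.

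*Recovery.* It remains to evaluate the sum over $X_j$. For every non-empty bucket of $(i,j)$, compute from its moments

$$\bar x=\sum_x\pi_i(q(x))\,x\Big/\sum_x\pi_i(q(x)).$$

If $q(\bar x)>0$ and the grid point nearest to $\bar x$ hashes to this bucket, the bucket votes for that point. Let $Y$ be the set of points with more than $K/2$ votes.

A bucket without a point with $q>0$ does not vote, so $Y\subseteq X_j$ by (c). Conversely, let $x\in X_j$ have $q(x)\ge H_i$, and suppose it is the only point with $q>0$ in its bucket. Then it carries all but an $n\eta$-fraction of the weight. Hence $\|\bar x-x\|_\infty\le2\Delta n\eta<1/2$ and $q(\bar x)\ge\gamma-2n\eta>0$, and the bucket votes for $x$. By (c), $Y$ contains all points of $X_j$ with $q\ge H_i$.

We evaluate $F_i$ directly on $Y$. On $X_j\setminus Y$ we have $q<H_i$, so there $F_i$ is within $2\eta$ of the polynomial $y(\sigma_i-\sigma_{i+1})(y)$. We obtain the sum of this polynomial over $X_j$ from the moments and subtract the terms of $Y$. After multiplication by $2^j\le k$, the error is at most $2n\eta k\le\gamma k$.

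Altogether we have estimated $R_X(q)$ up to $C\Lambda\gamma k$. Let $\hat R(q)$ be the estimate plus this bound. By (5) and (1),

$$R_X(q)\le\hat R(q)\le R_X(q)+O(\Lambda^2\gamma)N_X(q+\gamma)\le R_X\big(q+O(\Lambda^2\gamma)\big).$$

Since $D(q,X)\ge1/4$, running the construction with $\gamma/(C\Lambda^2)$ in place of $\gamma$ proves the lemma. □

### General Losses

*Proof of Theorems 1 and 2.* Every loss can be written as $\ell(y)=\ell(-\infty)+\int(y-a)_+\,d\ell'(a)$, where $d\ell'$ is a non-negative measure. Therefore

$$\sum_{x\in X}\ell(q(x))=|X|\,\ell(-\infty)+\int R_X(q-a)\,d\ell'(a).\tag{6}$$

Extents do not change when a constant is added to $q$. Integrating the inequalities of Lemma 7, for $q$ on $X^-$ and for $-q$ on $X^+$, gives Theorem 1.

For Theorem 2 we apply Lemma 9 with $\gamma/2$. The value $R_X(q-a)$ is known exactly unless $|q(\mu_X)-a|<\Gamma$, where $\Gamma\le2D(q,X)$. In that range we round $a$ down to a multiple of $\gamma\Gamma/4$ and use $\hat R$. This takes $O(1/\gamma)$ evaluations and yields a function of $a$ between $R_X(q-a)$ and $R_X(q-a+\gamma D(q,X))$. We substitute it into (6). □

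The summary of [22] stores the points implicitly, and optimizing over it was left open there. With a weighted subset, training becomes a convex program.

**Corollary 1.** *In an insertion-only stream one can maintain, in $\tilde O(B(0,\gamma))$ bits, an explicit convex function $\tilde L$ with $L\le\tilde L\le L_{3\gamma}$. Any $\hat q$ that minimizes $\tilde L$ up to an additive $\delta$ satisfies $L(\hat q)\le\inf_qL_{3\gamma}(q)+\delta$.*

*Proof.* Take the weighted subset for $\epsilon=z=0$. Let $\tilde L$ be its own relaxed objective with parameter $2\gamma$. This function is convex, because extents are convex in $q$ and $\ell$ is convex and non-decreasing. By Lemma 7, every extent of a stored class is between $1-2\gamma\ge1/2$ times and once the extent of the full class. The bounds now follow from Lemma 7 and (6). □

## 5 Conclusion and Discussion

We determined the space needed to sketch the relaxed logistic loss in every fixed dimension, for all $\epsilon$ and $\gamma$, with and without deletions, up to logarithmic factors. For insertion-only streams we also addressed the two drawbacks named in [22]. The summary can be optimized by convex programming, and about $B$ outliers can be excluded from the perturbation measure within the same space bound.

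Some limitations remain. We have not optimized the logarithmic factors, whose exponents grow with $d$. The sketch of Theorem 2 is not a weighted subset, and we describe its query procedure in real arithmetic. Its guarantee refers to the full extent, and we do not know the optimal cost of excluding $z$ outliers under deletions.
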